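# Learning Support Vector Machines in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods learn a linear classifier in $\mathbb R^d$ while storing little more than the classifier, but their runtime is polynomial in its norm $R$ (the inverse margin). Ellipsoid, interior point and rescaling methods depend only on $\log R$, but store $d^2$ numbers. We ask what the smaller memory really costs.

We give a one-pass algorithm with $\tilde O(d)$ bits of memory which, on every distribution, attains the usual SVM guarantee $L^*+\epsilon$ using
$$\mathrm{poly}(d/\epsilon)\cdot\exp\big(O(\sqrt{\log d\,\log R})\big)$$
examples and time. Polynomial dependence on $R$ is therefore unnecessary.

The algorithm sees the data only through averages of bounded functions. Among such statistical query algorithms it is optimal up to the constant in the exponent, even against competitors with $d^{2-\alpha}$ bits, for any fixed $\alpha>0$. In particular, learning halfspaces from statistical queries in polynomial time requires nearly quadratic memory.

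## 1 Overview

Cotter's thesis [1] advocates stochastic approximation in the data-laden regime, where examples are plentiful and the scarce resources are time and memory. For PCA, the second of its two subjects, later work showed that linear memory costs very little, both statistically [2] and online [3].

For Support Vector Machines (SVMs), every runtime bound in the thesis is polynomial in the norm $R$ of a reference classifier. In $d$ dimensions, $R$ can be exponentially large. Batch methods cope with this easily, since they depend only on $\log R$, but they keep a sample or a $d\times d$ matrix in memory.

It is natural to suspect that this tradeoff is forced. For the closely related problem of finding a point in a convex set from a separation oracle, it is: Blanchard [4] proved that nearly linear memory requires about $R^2$ oracle calls, as many as gradient descent makes.

We show that learning behaves differently. In Section 3 we give an algorithm with nearly linear memory whose cost is $R^{o(1)}$ whenever $R$ is superpolynomial in $d/\epsilon$. In Section 4 we prove a matching lower bound for statistical query algorithms. To our knowledge, these are the first algorithm of this kind and the first superpolynomial lower bound for learning halfspaces from statistical queries with subquadratic memory. Section 5 discusses earlier work, and Section 6 contains the proofs.

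The results have two limitations. The lower bound does not cover algorithms that store and combine raw examples, for which the question remains open. The algorithm's constants are large, so it improves on stochastic gradient descent (SGD) only when $R$ exceeds a large power of $d/\epsilon$.

## 2 Setup and Formulations

Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$, with $\|x\|\le1$, are drawn i.i.d. from an unknown distribution. As in [1], we assume that some unknown $u$ satisfies
$$\|u\|\le R,\qquad \mathbb E\,(1-y\langle u,x\rangle)_+=L^*,$$
and we seek $w$ with $\mathcal L_{0/1}(w)=\Pr\{y\langle w,x\rangle\le0\}\le L^*+\epsilon$.

We take $L^*\le1$, $d\ge2$ and $2\le R\le2^d$. We write $t_\pm=\max(\pm t,0)$ and $\mathbb E_G f=\mathbb E[\mathbf 1_Gf]$. The notation $\tilde O$ hides powers of $\log(dR/\epsilon\delta)$, where $\delta$ is the failure probability. When counting bit operations, we assume that each coordinate of an example has $\tilde O(1)$ bits.

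A *statistical query* (SQ) [5] is a function $\phi(x,y)\in[-1,1]$. An oracle of *tolerance* $\tau$ answers it with any number within $\tau$ of $\mathbb E\phi$. Averaging over $O(\tau^{-2}\log(q/\delta))$ fresh examples per query implements $q$ such queries.

An SQ algorithm has *memory* $M$ if it keeps $M$ bits between queries. In the lower bound we also grant it unlimited computation, a step counter and a read-only random tape. Its output may be any classifier determined by its final state and tape.

## 3 The Algorithm

In this section we replace $x$ by $yx$, so that $w$ has *residual* $r(x)=1-\langle w,x\rangle$ and hinge loss $r_+$.

### 3.1 Warmup: The Cost of Forgetting

A first-order method can handle a range of scales $\Gamma$ in $\mathrm{poly}(\Gamma)$ steps. We may then whiten the data and repeat, so that $J=\log R/\log\Gamma$ stages cover all scales. The obstacle is that the whitening matrices do not fit in memory.

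We therefore forget them, and recompute each entry from fresh data whenever it is needed. One entry at stage $j$ requires $\mathrm{poly}(d)$ entries from earlier stages, so this costs $d^{O(J)}$.

Each entry also requires $\mathrm{poly}(\Gamma)$ examples, but this factor does not compound across stages. The recursion only produces the vectors that define a query, and the averaging happens afterwards. The total cost is $\Gamma^{O(1)}d^{O(J)}$, which is smallest when $\log\Gamma\approx\sqrt{\log d\log R}$.

### 3.2 Smoothing the Hinge

To handle arbitrary distributions, we measure each example relative to its distance from the hinge, as an interior point method would. For parameters $\mu\in(0,1]$ and $K\ge2$, define
$$s(t)=\mu+|t|,\qquad \beta(t)=\frac12\Big(1+\frac{t}{s(t)}\Big),\qquad p_r(t)=\min\Big\{\beta(t),\frac K{s(r)}\Big\}.$$
The function $\beta$ is the derivative of a smoothed hinge loss. The function $p_r$ limits the influence of an example whose current residual is $r$. We call $t$ *capped* if $p_r(t)<\beta(t)$.**Lemma 1.** *Let $r\le K-1$.*

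1. *The function $p_r$ is $2K^2/(\mu s(r)^2)$-Lipschitz.*
2. *For all $t$ and $t^\circ$,*
$$p_r(t)(t-t^\circ)+t^\circ_++\frac\mu2\ \ge\ \begin{cases}t_++\dfrac{\mu|t^\circ|}{2s(t)}&\text{if $t$ is not capped,}\\[2mm] p_r(t)\,t^\circ_-&\text{if $t$ is capped.}\end{cases}$$
3. *If $t$ is capped, then $p_r(t)\,r_-\ge K/2$.*

*Proof.* In Section 6.1.

### 3.3 Whit0ening Without Storing

Given access to the entries of a fixed matrix, we can whiten it in linear memory. The cost depends only polylogarithmically on the condition number.

**Lemma 2.** *Let $H\succeq2^{-b}I$ be a symmetric $d\times d$ matrix of $b$-bit rationals with a common denominator, where $b\ge\log d$. There is a matrix $Q$, determined by $H$, with $O(b)$-bit dyadic entries and*
$$\tfrac12I\preceq Q^THQ\preceq2I.$$
*Any entry of $Q$ can be computed with $O(db)$ bits of workspace and $\mathrm{poly}(d,b)$ operations and reads of $H$.*

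*Proof.* In Section 6.1.

Our matrices are estimated from data, so repeated reads of an entry might disagree. We prevent this by rounding to a randomly shifted grid, a device due to Saks and Zhou [6] and used for replicable statistical queries in [7].

### 3.4 Putting it Together

Given an integer $\Gamma\ge2$, set
$$J=\Big\lceil\frac{\log R}{\log\Gamma}\Big\rceil,\qquad \mu=\frac1{\lceil(J+2)/\epsilon\rceil},\qquad K=\frac{20d}{\mu^2},\qquad B=3\Gamma^2K^6.$$

The algorithm maintains a vector $w$, an implicit preconditioner $P$, and a list of rules for discarding examples. Let $G$ be the set of points which no rule discards and at which no sketch has failed (see step 4).

Start from $w=0$ and $P=I$. Stage $j=0,\dots,J$ proceeds as follows.

1. **Descend.** Write $r_v=r-\langle Pv,x\rangle$. Find $v\in[-B,B]^d$ such that
$$\mathbb E_G\big[p_r(r_v)(r_v-r_{v^\circ})\big]\le\mu/2\quad\text{for all }v^\circ\in[-B,B]^d.\tag{1}$$
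Put $w'=w+Pv$ and $r'=r_v$. If $j=J$, return $w'$.
2. **Trim.** Discard $x$ if $r'$ is capped, or $s(r)>Ks(r')$, or $r'>K-1$. Let $G'$ be what remains of $G$.
3. **Whiten.** Put $a=P^Tx/s(r')$ and $\Sigma=\mathbb E_{G'}aa^T$. Fix a matrix $H$ with $\Sigma+I/B\preceq H\preceq\Sigma+3I/B$, and let $Q$ be as in Lemma 2.
4. **Sketch.** Draw random $\sigma_1,\dots,\sigma_m\in\{\pm1\}^d$ and store the vectors $PQ\sigma_i$. Discard $x$ if $\max_i|\langle\sigma_i,Q^Ta\rangle|>K$. The sketch *fails* at $x$ if this maximum is less than $\|Q^Ta\|_\infty$.
5. **Update.** Set $w\leftarrow w'$ and $P\leftarrow PQ/K^2$.

Each stage multiplies by $\Gamma$ the fraction of the path to $u$ that lies within reach.

**Lemma 3.** *Suppose that each sketch fails on a set of probability at most $\mu/10$. Then, at the start of stage $j$:*

- (a) *On $G$, we have $\|P^Tx\|\le s(r)$ and $r\le K-1$.*
- (b) *$\Gamma^{j-J}(u-w)=Pv^*$ for some $v^*$ with $\|v^*\|\le B$.*
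- (c) *$\mathbb E_G\,r_+\le1+j\mu$ and $\Pr(G^c)\le j\mu$.*

*The output satisfies $\mathcal L_{0/1}(w')\le L^*+\epsilon$.*

*Proof.* In Section 6.1.

### 3.5 Learning Runtime

**Theorem 4.** *With probability $1-\delta$, the algorithm finds $w$ with $\mathcal L_{0/1}(w)\le L^*+\epsilon$. It can be implemented in one pass, with $\tilde O(d)$ bits of total workspace, using*
$$\Big(\frac d{\epsilon\delta}\Big)^{O(1)}\exp\big(O(\sqrt{\log d\,\log R})\big)$$
*examples and bit operations. It is an SQ algorithm, and the same expression bounds its number of queries and its inverse tolerance.*

*Proof.* In Section 6.1.

By the AM–GM inequality, this is at most $\mathrm{poly}(d/\epsilon\delta)\cdot d^{O(1/\eta)}R^{\eta}$ for every $\eta>0$.

## 4 A Matching Lower Bound

Additional memory cannot substantially improve Theorem 4 until it is nearly quadratic. This holds even for separable data, and even if we ask only for a constant advantage over guessing.

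**Theorem 5.** *For every $\alpha\in(0,1)$ there is a $c>0$ such that the following holds as $d\to\infty$. Let $d^{1/c^2}\le R\le\exp(d^c)$ and*
$$N=\big\lceil\exp(c\sqrt{\log d\,\log R})\big\rceil.$$
*Consider any randomized SQ algorithm with memory at most $d^{2-\alpha}$ which makes fewer than $N$ queries of tolerance at least $1/N$. There are a distribution with $L^*=0$ and a valid oracle for which, with probability $1-o(1)$, its output has error $1/2-o(1)$.*

*Proof.* In Section 6.2.

At $R=\exp(d^c)$ the bound is $\exp(d^{\Omega(1)})$. With $\tilde O(d^2)$ bits, by contrast, we may store $P$ and run our algorithm with $\Gamma=2$, in time $\mathrm{poly}(d,\log R,1/\epsilon,1/\delta)$.

### 4.1 The Distribution

The following parameters replace those of Section 3:
$$M=\lceil d^{2-\alpha}\rceil,\qquad k=\lfloor d^{1-4c}\rfloor,\qquad m=\lceil3M/k\rceil,\qquad F=\lceil d^{\alpha/4}\rceil,$$
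$$J=\lceil\log N/\log F\rceil,\qquad \rho=N^{-10},\qquad \nu=\rho^{4J+3},\qquad D=2Jk+1.$$
Then $N\ge d$ and $\log(1/\nu)=O(c^2\alpha^{-1}\log R)$. For sufficiently small $c$, and in particular $c<\alpha/12$,
$$2/\nu\le R,\qquad D\log R=o(d),\qquad Fm\log R=o(k).\tag{2}$$

We hide the label under $2J+1$ masks:
$$z_{2J}=1+\rho g,\qquad z_{j-1}=(g_j,\ A_jg_j+\rho z_j),\qquad x=(g_0,\ A_0g_0+\rho z_0+\nu\xi).$$
Here $g\in\mathbb R$, $g_1,\dots,g_{2J}\in\mathbb R^k$, $g_0\in\mathbb R^{d-D}$ and $\xi\in\mathbb R^D$ are independent standard Gaussians, drawn afresh for each example. An example is $(y\rho x,y)$ with $y$ a uniform sign, subject to a negligible truncation described in the proof.

The matrices $A_j$ are drawn once. Their entries are independent centered Gaussians whose variance is the reciprocal of the number of columns. Since $\mathbb E\|A_j\|_F^2\le D$, with probability $1-o(1)$ every $\|A_j\|\le d$.

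Let $\mathcal C_j$ be the class of Gaussian vectors that have the same dimension as $z_j$, a mean of norm at most $1$, and a standard deviation in $[\rho^{2(2J-j)+1},3d]$ along every unit vector.

The map $(g,z)\mapsto(g,A_jg+\rho z)$ has an inverse of norm at most $\rho^{-2}$, and for $j\ge1$ it sends $\mathcal C_j$ into $\mathcal C_{j-1}$. Once $A_0,\dots,A_j$ are fixed, any $z\in\mathcal C_j$ may be substituted for $z_j$ to define $x$. We write $\mathbb E_z\phi$ for the resulting expectation of $\phi(x)$.

### 4.2 What a Small Memory Can See

A linear functional sees through a mask only if it nearly cancels it. A fixed list is unlikely to contain many independent functionals of this kind.

**Lemma 6.** *Let $A$ have $n$ columns and independent $\mathcal N(0,1/n)$ entries. Fix a list of at most $e^n$ pairs $(a,v)$, and call a pair active if $\|a+A^Tv\|\le1$. Starting from the subspace $V=\{0\}$, scan the list, and adjoin $v$ to $V$ whenever its pair is active and $\mathrm{dist}(v,V)>13$. Then*
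$$\Pr\{\dim V>\ell\}\le e^{-n(\ell+1)}.$$

*Proof.* In Section 6.2.

The outermost mask is much wider than the others. Its purpose is to reduce arbitrary queries to functions of a few linear functionals.

**Lemma 7.** *Fix at most $N2^M$ functions $\phi:\mathbb R^d\to[-1,1]$. With probability $1-o(1)$ over $A_0$, each has a subspace $W_\phi\subseteq\mathbb R^D$ of dimension at most $m$ such that, for all $z,z'\in\mathcal C_0$,*
$$|\mathbb E_z\phi-\mathbb E_{z'}\phi|\le2\,\mathrm{TV}(\Pi_{W_\phi}z,\Pi_{W_\phi}z')+O(d^3\rho).$$
*Here $\Pi$ denotes orthogonal projection and $\mathrm{TV}$ total variation distance.*

*Proof.* In Section 6.2.

At step $t$, our oracle rounds the expectation to the grid $(\mathbb Z+\omega_t)/N$, where the $\omega_t$ are independent and uniform on $[0,1]$. Call a run *stable* if every expectation in it is more than $N^{-3}$ from a rounding boundary.

Fix the shifts and the algorithm's tape. An *episode* consists of an interval of steps in $\{1,\dots,N\}$, a starting state, and a sequence of answers. It determines the queries made during the interval. Each further mask sharply reduces the number of possible episodes.

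**Lemma 8.** *Let $1\le j\le2J$ and $0\le\ell\le m$. Fix $A_0,\dots,A_{j-1}$ of norm at most $d$, with the conclusion of Lemma 7 holding for all of the algorithm's possible queries. Fix a set $\mathcal T$ of episodes. Except with probability $|\mathcal T|e^{-k(\ell+1)}$ over $A_j$, either $\|A_j\|>d$ or both of the following hold.*

1. *For each interval and starting state, at most $\exp(C\ell^2\log R)$ episodes of $\mathcal T$ arise from stable runs on members of $\mathcal C_j$. Here $C$ is an absolute constant.*
2. *If $\ell=0$, then $|\mathbb E_z\phi-\mathbb E_{z'}\phi|=O(d^3\rho)$ for all $z,z'\in\mathcal C_j$ and every query $\phi$ occurring in $\mathcal T$.*

*Proof.* In Section 6.2.

## 5 Relationship to Other Methods

Table 1 summarizes the bounds for constant $\delta$.

| Method | Memory (bits) | Cost |
|---|---|---|
| SGD | $\tilde O(d)$ | $\tilde O(dR^2/\epsilon^2)$ |
| Stored sample and interior point method | $\Omega(d^2)$ | $\mathrm{poly}(d,1/\epsilon,\log R)$ |
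| Theorem 4 | $\tilde O(d)$ | $\mathrm{poly}(d/\epsilon)\,e^{O(\sqrt{\log d\log R})}$ |
| Any SQ algorithm (Theorem 5) | $d^{2-\alpha}$ | $e^{\Omega(\sqrt{\log d\log R})}$ |

*Table 1. Cost is runtime in the first three rows. In the last, it is the larger of the query count and the inverse tolerance.*

### 5.1 Rescaled Perceptrons

Blum et al. [8] and Dunagan and Vempala [9] learn halfspaces from statistical queries in time polynomial in $\log R$, by maintaining a $d\times d$ change of basis. We take the alternation of outlier removal and whitening from [8]. The new difficulty is to make do with very few changes of basis, none of them stored.

### 5.2 Memory-Constrained Optimization

Blanchard, Zhang and Jaillet [10] save memory by recursive recomputation over blocks of coordinates. With $p$ blocks they use $\tilde O(d^2/p)$ bits and $O((d/p)\log R)^p$ oracle calls. We recurse over scales instead. Saving space in linear algebra through modular arithmetic is also a known technique; see Liu, Nguyen and Yang [11].

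The idea that a small memory cannot produce many independent, nearly null vectors of a random matrix comes from Marsden et al. [12]. Amplifying such a bound over nested intervals comes from Blanchard [4]. In those works, queries are explicit vectors. Here the hard instance is a single distribution and queries are arbitrary functions, and Theorem 4 shows that the answer is different.

### 5.3 Memory–Sample Tradeoffs

Steinhardt, Valiant and Wager [13] relate memory to statistical queries. Raz [14] proved that learning parities requires quadratic memory or exponentially many examples. Parities, unlike halfspaces, are SQ-hard regardless of memory.

Dagan, Kur and Shamir [15] prove quadratic memory bounds for linear prediction on worst-case streams. Sharan, Sidford and Valiant [16] prove a tradeoff for i.i.d. regression, and conjecture a polynomial dependence on the condition number. We do not settle that conjecture.

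Theorem 5 does give a sample bound for learners that extract one bit from each example. A learner of this kind that reads $n$ examples is simulated, up to total variation $1/n$, by $n$ queries of tolerance $1/n^2$. Our algorithm can also be run in this way.

## 6 Proofs

### 6.1 Proofs for Section 3

**Proof of Lemma 1.** We have $\min\{\beta(t),1-\beta(t)\}=\mu/(2s(t))$ and $t\beta(t)\ge t_+-\mu/2$.

Where $t$ is not capped, $\mu/(2s(t))\le K/s(r)$. Hence $\beta'(t)=\mu/(2s(t)^2)\le2K^2/(\mu s(r)^2)$, which gives part 1.

For part 2, write $p=p_r(t)$ and use
$$t^\circ_+-pt^\circ=(1-p)t^\circ_++pt^\circ_-.$$
If $t$ is not capped, this is at least $\mu|t^\circ|/(2s(t))$, and $pt\ge t_+-\mu/2$. If $t$ is capped, it is at least $pt^\circ_-$, and $pt\ge-\mu/2$.

Finally, capping implies $s(r)>K$. Since $r\le K-1$, we must have $r<0$. Therefore $r_-=s(r)-\mu\ge s(r)/2$, which gives part 3. ∎

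**Proof of Lemma 2.** After clearing denominators, every minor of $H$ is an $O(db)$-bit integer.

To compute a minor modulo a prime larger than $d$, find the traces of the first $d$ powers of the submatrix by repeated matrix–vector products, and apply Newton's identities. This stores $O(d)$ residues. Repeating for $O(db)$ primes of $O(\log(db))$ bits, and combining the results one at a time by the Chinese remainder theorem, recovers the minor within the stated bounds.

Let $H_i$ be the leading $i\times i$ block of $H$, and let $\Delta_i=\det H_i$, with $\Delta_0=1$. Define $Q_0$ to have $i$th column $\sqrt{\Delta_i/\Delta_{i-1}}\,H_i^{-1}e_i$, padded with zeros. Then $Q_0^THQ_0=I$. By Cramer's rule, each entry of $Q_0$ is computable from three minors.

Round these entries to $O(b)$ bits so that $\|H^{1/2}(Q-Q_0)\|\le1/4$. The singular values of $H^{1/2}Q$ then lie in $[3/4,5/4]$. ∎

**Proof of Lemma 3.** The three properties hold at $j=0$, because $\Gamma^J\ge R$. Assume that they hold at stage $j$. Write $\theta=\Gamma^{j-J}$ and $r^*=1-\langle u,x\rangle$, and let $U\subseteq G$ be the set on which $r'$ is not capped.

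By (1) and Lemma 1, every $r^\circ=r_{v^\circ}$ with $v^\circ\in[-B,B]^d$ satisfies
$$\mathbb E_U\Big[r'_++\frac{\mu|r^\circ|}{2s(r')}\Big]+\mathbb E_{G\setminus U}\big[p_r(r')\,r^\circ_-\big]\le\mathbb E_G\,r^\circ_++\mu.\tag{3}$$

First take $v^\circ=0$. The right side is at most $1+(j+1)\mu\le2$, so
$$\mathbb E_U\,r'_+\le1+(j+1)\mu,\qquad \Pr(G\setminus U)\le\frac4K,\qquad \mathbb E_U\frac{|r|}{s(r')}\le\frac4\mu.\tag{4}$$

Next take $v^\circ=v^*$, so that $r^\circ=(1-\theta)r+\theta r^*$. By convexity, the right side of (3) is again at most $2$, and so $\mathbb E_U[|r^\circ|/s(r')]\le4/\mu$. Since $\theta(r^*-r')=r^\circ-(1-\theta)r-\theta r'$, we obtain
$$\mathbb E_U\frac{\theta|r^*-r'|}{s(r')}\le\frac9\mu.\tag{5}$$

If $j=J$, then $r^\circ=r^*$, and (3) gives $\mathbb E_U\,r'_+\le L^*+\mu$. Hence
$$\mathcal L_{0/1}(w')\le L^*+\mu+\Pr(U^c)\le L^*+(J+2)\mu\le L^*+\epsilon.$$

Now suppose that $j<J$. We verify the three properties for the next stage.

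*Property (a).* At a surviving point where the sketch does not fail, $\|Q^Ta\|\le K\sqrt d\le K^2$. The bound on the residual is enforced by step 2.

*Property (b).* We have $\theta(u-w')=Pz$, where $z=v^*-\theta v$ and $\|z\|\le2B\sqrt d$. On $G'$ we have $\|a\|\le K$, and (5) gives $\mathbb E_{G'}|\langle z,a\rangle|\le9/\mu$. Therefore
$$z^THz\le2B\sqrt d\,K\cdot\frac9\mu+12Bd\le\frac{30BdK}\mu\le\frac32BK^2.$$
It follows that $\|Q^{-1}z\|^2\le3BK^2$. The new $v^*$ is $\Gamma K^2Q^{-1}z$, whose norm is at most $\Gamma K^3\sqrt{3B}=B$.

*Property (c).* The first inequality is contained in (4). For the second, note that $\mathbb E_{G'}\|Q^Ta\|^2\le2d$. By (4) and Markov's inequality, the mass removed from $G$ in this stage is at most
$$\frac4K+\frac5{\mu K}+\frac2{K-1}+\frac{2d^2}{K^2}+\frac\mu{10}\le\mu.\qquad∎$$

**Proof of Theorem 4.** Set
$$\xi=\frac\mu{16Bd},\qquad \zeta=\frac\xi{2K^2J},\qquad m=\Big\lceil\log_2\frac{3J}{\zeta\delta}\Big\rceil.$$

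*Sketches.* For any fixed vector $z$, flipping the sign attached to its largest coordinate shows that $\Pr\{|\langle\sigma,z\rangle|\ge\|z\|_\infty\}\ge1/2$. By Markov's inequality, with probability $1-\delta/3$, every sketch fails on a set of mass at most $\zeta$. Lemma 3 then applies.

*Queries.* The discard rules can be evaluated from the stored iterates and sketch vectors. We need only the expectations of $p_r(r_v)\langle Pe_i,x\rangle$ on $G$ and of $a_ia_l$ on $G'$. Both functions are bounded by $K^2$ there.

We query each function on all undiscarded points, clipped to $[-K^2,K^2]$. Including the points where a sketch failed changes its expectation by at most $K^2J\zeta=\xi/2$. Setting up a query requires at most two products with $P$.

*Step 1.* Let $\Phi(v)=\mathbb E_G\int_r^{r_v}p_r(t)\,dt$. The left side of (1) equals $\langle\nabla\Phi(v),v-v^\circ\rangle$. By Lemmas 1 and 3, $\nabla\Phi$ is bounded by $K$ and is $2K^2/\mu$-Lipschitz.

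Start at $v=0$ and estimate each partial derivative to within $\xi$. If some coordinate can move by $\eta=\xi\mu/K^2$ inside the cube, in a direction with estimated derivative at most $-3\xi$, make that move and repeat. Each move decreases $\Phi$ by at least $\xi\eta$, so there are $\mathrm{poly}(B)$ moves.

Since $B/\eta$ is an integer, at termination every feasible coordinate direction has derivative at least $-4\xi$. Thus
$$\langle\nabla\Phi(v),v-v^\circ\rangle\le8Bd\xi=\mu/2.$$

*Step 3.* Let $\lambda=1/(4dB)$ and $S=\lceil9d^2J/\delta\rceil$. Draw and store a shift $\omega$, uniform on $S$ equally spaced points of $[0,\lambda)$. Define $H$ by rounding the exact expectations of the clipped queries to $\lambda\mathbb Z+\omega$, and then adding $2I/B$.

The rounded entries are within $1/(dB)$ of those of $\Sigma$, so $H$ satisfies the required bounds. With probability at least $1-3d^2/S\ge1-\delta/(3J)$, every exact expectation is more than $\lambda/S$ from a rounding boundary. On this event, every estimate of accuracy $\lambda/S$ rounds to the correct entry of $H$, however often it is recomputed.

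*Cost.* Lemma 2 applies with $b=O(\log(B/\delta))$. After $j$ stages, $P=K^{-2j}Q_1\cdots Q_j$. We multiply a vector by $P$ exactly, one factor at a time, recomputing the entries of each factor. If this takes $t_j$ queries and other operations, then
$$t_j\le t_{j-1}+\mathrm{poly}(d,b,j)\,(t_{j-1}+1).$$
Since $J\le d+1$, we get $t_J\le(db)^{O(J)}$.

The algorithm therefore makes $\mathrm{poly}(B/\delta)\,(db)^{O(J)}$ queries, each of tolerance $1/\mathrm{poly}(B/\delta)$. Running averages answer all of them with probability $1-\delta/3$.

Choose $\Gamma=\lceil(d/\epsilon\delta)\exp\sqrt{\log d\log R}\,\rceil$, so that $B/\delta=\Gamma^{O(1)}$. If $\Gamma\ge R$, then $J=1$. Otherwise $\log\Gamma\le d$, and
$$J\log(db)=O(J\log d)=O(\log\Gamma).$$
In both cases the total cost is $\Gamma^{O(1)}$.

We store $O(Jm)$ vectors with $O(Jb)$ bits per coordinate, together with a recursion stack of $O(J)$ frames of $\tilde O(d)$ bits each. This is $\tilde O(d)$ bits in all. ∎

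### 6.2 Proofs for Section 4

**Proof of Lemma 6.** Fix a sequence of $\ell+1$ pairs in which each $v$ is more than $13$ from the span of its predecessors. Conditioned on the earlier products with $A^T$, the vector $A^Tv$ is a spherical Gaussian with variance at least $169/n$ per coordinate.

The unit ball has volume at most $(2\pi e/n)^{n/2}$. The pair is therefore active with conditional probability at most $(\sqrt e/13)^n\le e^{-2n}$. A union bound over the at most $e^{n(\ell+1)}$ sequences completes the proof. ∎

**Proof of Lemma 7.** Write $A=A_0$ and $x=(g_0,X)$, and assume that $\|A\|\le d$. Setting $\phi$ to zero where $\|X\|>1/\rho$ changes its expectation by $O(d^3\rho^2)$, so we do this. Define
$$\psi(t)=\mathbb E\,\phi(g_0,Ag_0+t+\nu\xi),\qquad f_a(X)=\mathbb E_{g_0}\big[\phi(g_0,X)e^{i\langle a,g_0\rangle}\big].$$
Then $|\psi|\le1$ and $\mathbb E_z\phi=\mathbb E\,\psi(\rho z)$. Fourier inversion of the density of $\nu\xi$ gives
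$$\psi(t)=(2\pi)^{-D}\int e^{i\langle v,t\rangle-\nu^2\|v\|^2/2}\int_{\|X\|\le1/\rho}e^{-i\langle v,X\rangle}f_{A^Tv}(X)\,dX\,dv.\tag{6}$$

Let $\|f_a\|$ be the root mean square of $f_a$ over the ball $\|X\|\le1/\rho$. Put $\zeta=\rho(\rho\nu)^D$, which is $e^{-o(d)}$ by (2). Call $a$ *heavy* if $\|f_a\|>\zeta$. This notion does not depend on $A$.

*There are few heavy regions.* Suppose that $a_1,\dots,a_h$ are heavy and pairwise at least $\sqrt d$ apart. The Gram matrix of the functions $e^{i\langle a_l,g_0\rangle}$ has off-diagonal entries at most $e^{-d/2}\le\zeta^2/2$. Its norm is thus at most $1+h\zeta^2/2$. Applying this bound at each $X$ and averaging,
$$h\zeta^2\le\sum_l\|f_{a_l}\|^2\le1+h\zeta^2/2.$$
Hence the heavy points are covered by at most $2/\zeta^2$ balls of radius $\sqrt d$.

*The other frequencies are negligible.* Let
$$\Omega=\{v:\|v\|\le d/\nu,\ A^Tv\text{ is heavy}\},$$
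and let $\psi^\circ$ be the part of (6) with $v\in\Omega$.

The ball $\|X\|\le1/\rho$ has volume at most $(2/\rho)^D$. Frequencies for which $A^Tv$ is not heavy therefore contribute at most $\zeta(\rho\nu)^{-D}=\rho$. Those with $\|v\|>d/\nu$ contribute at most $(\rho\nu)^{-D}e^{-d}\le\rho$. Thus $|\psi-\psi^\circ|\le2\rho$ everywhere.

*The set $\Omega$ is close to a small subspace.* List the pairs $(-a,v)/(2d)$, where $a$ is the center of one of the covering balls and $v$ ranges over a $1$-net of the ball of radius $d/\nu$. This list has $e^{o(d)}$ members and is independent of $A$.

Lemma 6 gives a subspace $W_\phi$, whose dimension exceeds $m$ with probability at most $e^{-3M}$. This permits a union bound over all $\phi$. Each $v\in\Omega$ is within $1$ of a net point belonging to an active pair, so $\mathrm{dist}(v,W_\phi)\le27d$.

*Conclusion.* Along any line perpendicular to $W_\phi$, the function $\psi^\circ$ is bounded by $2$ and has frequencies in $[-27d,27d]$. Bernstein's inequality states that a bounded function with frequencies in $[-\Lambda,\Lambda]$ has derivative at most $\Lambda$ times its supremum. Therefore
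$$|\psi(\rho z)-\psi(\rho\Pi_{W_\phi}z)|\le4\rho+54d\rho\|z\|.$$
Since $\mathbb E\|z\|\le4d^{3/2}$ on $\mathcal C_0$, the claim follows. ∎

**Proof of Lemma 8.** Write $A=A_j$ and $Z=(g_j,Ag_j+\rho z)$, and define $Z'$ from $z'$ in the same way. Let $\bar W_\phi$ be the projection of $W_\phi$ onto its last $\dim z_{j-1}$ coordinates.

The vector $\Pi_{W_\phi}z_0$ is a function of $\Pi_{\bar W_\phi}z_{j-1}$ and the independent vectors $g_1,\dots,g_{j-1}$. By Lemma 7,
$$|\mathbb E_z\phi-\mathbb E_{z'}\phi|\le2\,\mathrm{TV}(\Pi_{\bar W_\phi}Z,\Pi_{\bar W_\phi}Z')+O(d^3\rho).\tag{7}$$

*The subspace of an episode.* For each $\phi$, fix an ordered $1/(4d)$-net of the ball of radius $1/\nu$ in $\bar W_\phi$. Concatenate the nets of an episode's queries in order. By (2), the resulting list has at most $Ne^{O(m\log R)}\le e^k$ members.

Apply Lemma 6, and let $V_t$ be the subspace obtained after scanning the net of query $t$. Except with the stated probability, $\dim V_t\le\ell$ throughout every episode of $\mathcal T$.

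Take $(a,v)\in\bar W_{\phi_t}$ and $z\in\mathcal C_j$, and let $\sigma$ be the standard deviation of $\langle(a,v),Z\rangle$. Then
$$\sigma^2=\|a+A^Tv\|^2+\rho^2\,\mathrm{Var}\langle v,z\rangle,\qquad \sigma\ge\nu\|(a,v)\|.$$
If we rescale so that $\sigma=1/2$, the nearest net point is active. Undoing the scaling gives
$$\mathrm{dist}(v,V_t)\le28\sigma.\tag{8}$$

*Only this subspace matters.* Suppose that, in an orthonormal basis of $V_t$, the means and covariances of $z$ and $z'$ agree entrywise to within $\nu^2/d$. Split $v$ into its components in $V_t$ and $V_t^\perp$.

Along the first component, the mean and standard deviation of $z$ differ from those of $z'$ by at most $\nu\|v\|\le\sigma$. Along the second, each of these quantities is $O(d\sigma)$, by (8).

Standard deviation is a seminorm in $v$. It follows that the mean and standard deviation of $\langle(a,v),Z\rangle$ differ from those of $\langle(a,v),Z'\rangle$ by $O(d\rho\sigma)$.

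This holds throughout $\bar W_{\phi_t}$. The formula for Gaussian relative entropy and Pinsker's inequality then bound the total variation in (7) by $O(d^2\rho)$. Hence
$$|\mathbb E_z\phi_t-\mathbb E_{z'}\phi_t|=O(d^3\rho)<N^{-3}.\tag{9}$$
When $\ell=0$ the agreement hypothesis is vacuous, which proves part 2.

*Counting.* Fix an interval and a starting state. Consider a $z$ whose run is stable and whose episode lies in $\mathcal T$. Apply Gram–Schmidt to the adjoined vectors, in order.

Let the *record* of $z$ be its mean and covariance in this basis, rounded to multiples of $\nu^2/d$ and padded with zeros to dimension $\ell$. There are at most $\exp(C\ell^2\log R)$ records.

Two such vectors with the same record produce the same episode. Indeed, if their answers agree before step $t$, then they share the query $\phi_t$ and the basis of $V_t$. By (9) and stability, their answers also agree at step $t$. This proves part 1. ∎

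**Proof of Theorem 5.**

*The instance is separable.* Inverting the $2J+1$ masks gives a vector $u_0$ with $\|u_0\|\le\rho/\nu$, for which $\langle u_0,x\rangle$ has mean $1$ and variance at most $2\rho^2$.

Condition $x$ on $\langle u_0,x\rangle\ge1/2$ and $\|x\|\le1/\rho$. This removes mass $O(d^3\rho^2)$. The examples $(y\rho x,y)$ now lie in the unit ball. The vector $u=2u_0/\rho$ has zero hinge loss, and $\|u\|\le R$ by (2).

Averaging over $y$ turns each query into a function of $x$. Our oracle rounds its expectation under the unconditioned Gaussian, so its error is at most $1/(2N)+O(d^3\rho^2)\le1/N$.

Append the query $y\,h(y\rho x)$, where $h$ is the algorithm's $\pm1$-valued output, and pad the run to $N$ steps. After averaging over $y$, this last query is an odd function of $x$.

Each shift $\omega_t$ is independent of the query made at step $t$, so the true run is stable with probability at least $1-2/N$. For the rest of the argument, fix the shifts and the tape. There are then at most $N2^M$ possible queries, and Lemma 7 applies.

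*The first $J$ inner masks.* We claim that, for $0\le j\le J$, every interval of length at most $F^j$ and every starting state admit at most $e^{M/F}$ episodes from stable runs on $\mathcal C_j$. For $j=0$ this holds because a query has at most $3N$ possible answers.

Assume the claim for $j-1$. An interval of length at most $F^j$ splits into at most $F$ intervals of length at most $F^{j-1}$. From each starting state, it therefore admits at most $e^M$ episodes from stable runs on $\mathcal C_{j-1}$.

Let $\mathcal T$ contain these episodes, over all such intervals and states. Then $\mathcal T$ is independent of $A_j$, and $|\mathcal T|\le N^22^Me^M\le e^{2M}$. It includes the corresponding stable episodes for $\mathcal C_j$.

Lemma 8 with $\ell=m$ fails with probability at most $e^{-M}$. Otherwise it leaves at most $\exp(Cm^2\log R)$ episodes per interval and state. By (2) and $m\le4M/k$, this is at most $e^{M/F}$, which proves the claim.

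*The remaining $J$ masks.* Since $F^J\ge N$, there are at most $\exp(Cm^2\log R)$ stable episodes on $\mathcal C_J$ that cover the whole run from the initial state.

Set $\ell_J=m$ and $\ell_j=\lfloor\ell_{j-1}/F\rfloor$. For $j=J+1,\dots,2J$, apply Lemma 8 with $\ell=\ell_j$ to the stable whole-run episodes on $\mathcal C_{j-1}$. The failure probability is at most
$$\exp\big(C\ell_{j-1}^2\log R-k(\ell_j+1)\big)\le e^{-k/2},$$
because $\ell_{j-1}^2\le Fm(\ell_j+1)$ and $Fm\log R=o(k)$.

All of the failure probabilities sum to $o(1)$, and $\ell_{2J}=0$ because $F^J\ge d>m$.

*The output is uninformative.* By part 2 of Lemma 8, the expectation of the true run's last query changes by $O(d^3\rho)$ when $z_{2J}$ is replaced by $-z_{2J}$. This replacement turns the law of $x$ into that of $-x$, and the query is odd. Its expectation is therefore $o(1)$, so $h$ has error $1/2-o(1)$.

By averaging, we can fix matrices of norm at most $d$, and shifts, for which this happens with probability $1-o(1)$ over the tape. ∎
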